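# Information Source Detection in the SIR Model: A Truncation Based Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of the two main theorems of Zhu and Ying on locating the source of a Susceptible-Infected-Recovered (SIR) process from one snapshot. The first states that on an infinite tree, a most likely sample path starts at a node whose largest distance to the infected nodes is minimal. We prove it by truncating an arbitrary sample path once, with no induction. The second states that on a $(g+1)$-regular tree with infection probability $q>1/g$, this estimator is with high probability within a distance of the true source that does not depend on the observation time. We prove it by a restart argument whose only input from branching processes is that a supercritical one can survive. We also show that most likely sample paths can tie in a way that affects the reading of the first theorem, and that the second holds however ties are broken.

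## I. Introduction

Suppose a rumor or a virus spreads from one node of a network, and nodes may recover from it. At an unknown time we see which nodes are infected, while recovered nodes look like those that were never reached. Where did the process start?

Zhu and Ying [1] proposed to find the most likely history that produces the snapshot and to report its source. On trees, they identified this estimator with a *Jordan infection center*, a node minimizing the largest distance to the infected nodes [1, Theorem 4]. On regular trees, they bounded its error [1, Theorem 5]. This paper simplifies the proofs of both results.

### A. Main Results

- We turn any sample path into one that starts at a Jordan infection center, produces the same snapshot, and is at least as likely (Lemma 1). The construction takes a pointwise minimum with one explicit function. Theorem 4 of [1] follows at once (Theorem 2(a)).

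- We prove Theorem 5 of [1] by testing newly infected nodes one at a time, until one of them spreads the infection at full speed in two directions forever (Theorem 3). This bounds the error at all observation times by a single finite random variable.

- Theorem 4 of [1] speaks of *the* optimal sample path, but there may be several. We prove its conclusion for every optimal path of shortest duration. A longer optimal path can start one hop from a center (Remark 1), but no farther (Theorem 2(b)).

### B. Related Work

Shah and Zaman [2] studied source detection without recovery. The sample path based estimator and both theorems are due to [1]. They were extended to heterogeneous rates and partial snapshots in [3], and the first was extended to further spreading models by Luo, Tay and Leng [4]. We treat the model of [1]. Our arguments relate to the earlier ones as follows.

- The proofs of the first theorem in [1], [3], [4] have three stages. They optimize the duration for a fixed source, compare adjacent sources, and show that the eccentricity decreases along the path to a center. In [1], [3], the first stage is an induction over snapshots with several cases. Lemma 1 replaces all three stages. The closest earlier idea is the "latest infection path" of [5], which also postpones infections. It concerns a fixed source in a model without recovery, and the other two stages are still needed there.

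- The idea that two infections advancing one hop per slot confine the center comes from [1]. To produce them, [1] and [3] use a family of branching processes with deadlines. The proof in [1] needs a population threshold, a Chernoff bound, and the convergence of extinction probabilities as the deadline grows. We need none of these.

- Restart arguments are standard in percolation; see, e.g., [6]. Pattathil, Karamchandani and Shah [7] use repeated trials to show that the Jordan center stabilizes in the independent cascade model, where transmissions are never delayed. For the discrete SI model, where they can be delayed, they quote the estimate of [1].

## II. Problem Formulation

### A. The SIR Model

The network is a tree $G$ with graph distance $d$. We call $G$ an *infinite tree* if every degree is finite and at least two. This is how "infinitely many levels" is used in the proofs of [1], and it is explicit in [4]. Remark 2 shows that leaves cannot be allowed. For an edge $vw$, the *branch* $T_w^{-v}$ is the component of $w$ after that edge is deleted.

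Time is slotted. At time $0$ the source $v^*$ is infected and every other node is susceptible. In each slot, every node that enters the slot infected does two things:

- it attempts to infect each susceptible neighbor, succeeding with probability $q$;
- it then recovers permanently with probability $p$.

All these trials are independent, and $0<p,q<1$. We write $t_v^I$ and $t_v^R$ for the infection and recovery times of $v$, and $\mathcal I_t$ for the set of nodes in the infected state at time $t$.

### B. Sample Path Based Detection

We observe a nonempty set $\mathcal I=\mathcal I_t$ without knowing $t$. A *sample path* $\mathbf X$ of duration $t$ lists the states of all nodes at times $0,\dots,t$. It is *consistent* if its final infected set is $\mathcal I$. Let $\Pr(\mathbf X)$ be its probability given its source. A consistent path is *optimal* if it maximizes $\Pr(\mathbf X)$ among consistent paths of all sources and durations. The estimator $v^\dagger$ is the source of an optimal path.

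Define the *infection eccentricity* and its minimum by
$$
\tilde e(v)=\max_{x\in\mathcal I}d(v,x),\qquad r=\min_v\tilde e(v).
$$
The Jordan infection centers are the nodes with $\tilde e(v)=r$.

## III. Sample Path Based Detection on Tree Networks

We first write the probability of a sample path in a form that does not mention its source or duration. We then truncate the path and check that no exponent in this formula increases.

### A. The Probability of a Sample Path

Consider a consistent path with source $u$ and duration $t$. The nodes that it ever infects form a finite subtree $H$ containing $u$ and $\mathcal I$. For $v\in H$, define the *age* and the *active time*
$$
a(v)=t-t_v^I,\qquad \ell(v)=\min\{t_v^R,t\}-t_v^I .
$$
These integers satisfy two conditions.

- **(C1)** $\ell(v)=a(v)\ge0$ for $v\in\mathcal I$, and $1\le\ell(v)\le a(v)$ for $v\in H\setminus\mathcal I$.
- **(C2)** $1\le a(v)-a(w)\le\ell(v)$ for each edge $vw$ of $H$ with $v$ nearer to the source.

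The first says that exactly the nodes of $H\setminus\mathcal I$ have recovered. The second says that each node is infected while its parent is active. Conversely, every such quadruple $(u,H,a,\ell)$ describes a consistent path of duration $a(u)$.

The number of failed infection attempts on an edge $vw$ is
$$
f(vw)=\begin{cases}
|a(v)-a(w)|-1,& v,w\in H,\\
\ell(v),& v\in H,\ w\notin H,\\
0,& v,w\notin H.
\end{cases}
$$
On a tree, a susceptible node never has two infected neighbors, so the path determines the outcome of every trial. Hence
$$
\Pr(\mathbf X)=q^{|H|-1}\,p^{|H\setminus\mathcal I|}\,(1-p)^{N}(1-q)^{F},\tag{1}
$$
where
$$
N=\sum_{v\in\mathcal I}\ell(v)+\sum_{v\in H\setminus\mathcal I}(\ell(v)-1),\qquad F=\sum_{e}f(e).
$$

The absence of leaves is used only through the following observation.

- **(O)** If $w\in H$ and $T_w^{-v}$ contains no node of $\mathcal I$, then some edge of $T_w^{-v}$ carries a failure.

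Indeed, take a node $z$ of $H\cap T_w^{-v}$ farthest from $v$. It has a neighbor still farther from $v$, and the edge to that neighbor carries $\ell(z)\ge1$ failures.

### B. The Truncated Sample Path

In a path of duration $r$ with source $c$, a node $v$ has age at most $r-d(c,v)$. We impose this limit on an arbitrary path.

**Lemma 1.** *Let $\mathbf X=(u,H,a,\ell)$ be a consistent path on an infinite tree, and let $c$ be a Jordan infection center nearest to $u$. Put $h(v)=r-d(c,v)$ and*
$$
H'=\mathcal I\cup\{v\in H:h(v)\ge1\},\qquad a'=\min\{a,h\},\qquad \ell'=\min\{\ell,h\}.
$$
*Then $\mathbf X'=(c,H',a',\ell')$ is a consistent path of duration $r$, and $\Pr(\mathbf X')\ge\Pr(\mathbf X)$.*

*Proof.* Let $P$ be the path in $G$ from $u$ to $c$. Primes denote quantities belonging to $\mathbf X'$.

**Step 1: The ages on $P$.** We claim that $P$ extends beyond $c$ by $r$ edges to some $x\in\mathcal I$. This is clear if $u=c$. Otherwise the neighbor $b$ of $c$ on $P$ is not a center, so some $x\in\mathcal I$ has $d(b,x)>r\ge d(c,x)$. Then $d(c,x)=r$ and $x\in T_c^{-b}$, as claimed.

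The path from $u$ to $x$ lies in $H$, and ages strictly decrease along it to $a(x)\ge0$. Therefore
$$
a\ge r\ge h\quad\text{and}\quad a'=h\qquad\text{on }P.\tag{2}
$$

**Step 2: $\mathbf X'$ is consistent.** The function $h$ is nonnegative on $\mathcal I$ and increases by one with each step toward $c$. So $H'$ is a subtree containing $c$, and (C1) is inherited from $\mathbf X$. To check (C2), let $vw$ be an edge of $H'$ with $v$ nearer to $c$, so that $h(v)=h(w)+1$.

If $vw$ lies on $P$, then $a'(v)-a'(w)=1$ by (2). Also $a'(v)\ge1$, so $\ell'(v)\ge1$ by (C1).

If $vw$ does not lie on $P$, then $v$ is also the endpoint nearer to $u$. Passing from $w$ to $v$ raises $h$ by one and $a$ by at least one. Hence
$$
1\le a'(v)-a'(w)\le a(v)-a(w)\le\ell(v).
$$
Moreover $a'(v)-a'(w)\le a'(v)\le h(v)$, so this difference is at most $\ell'(v)$.

Thus (C2) holds, and in both cases $f'(vw)\le f(vw)$. The duration is $a'(c)=r$.

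**Step 3: No exponent in (1) increases.** Since $H'\subseteq H$ and $\ell'\le\ell$, only $F$ needs attention. By Step 2 and the definition of $f$, an edge $vw$ can gain failures only if it is *cut*, meaning that $v\in H'$ and $w\in H\setminus H'$. In that case $h(w)\le0$, so
$$
f'(vw)=\ell'(v)\le h(v)\le1 .
$$
The branch $T_w^{-v}$ is disjoint from $H'$, and hence from $\mathcal I$. It carries no failure in $\mathbf X'$, and at least one in $\mathbf X$ by (O). Different cut edges have disjoint branches, so $F'\le F$. ∎

### C. The Sample Path Based Estimator

**Theorem 2.** *Let $G$ be an infinite tree and let the observed set $\mathcal I$ be nonempty.*

*(a) An optimal sample path exists. Every optimal path of shortest duration has duration $r$ and starts at a Jordan infection center. In particular, if $v^\dagger$ is uniquely determined, it is a Jordan infection center.*

*(b) Every optimal path starts at a Jordan infection center or at a neighbor of one.*

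*Proof.* (a) A consistent path with source $u$ has duration at least $\tilde e(u)\ge r$. So the consistent paths of duration $r$ all start at centers. There are finitely many of them, since degrees are finite. By Lemma 1, the most likely of them is optimal.

(b) Let $\mathbf X$ be optimal, and use the notation of Lemma 1. Suppose $u\ne c$, and let $b$ be the neighbor of $c$ on $P$. We show that $u=b$.

**Step 1: $T_b^{-c}$ contains no node of $\mathcal I$.** By optimality, the truncation lowers no exponent in (1). Thus $H'=H$ and no edge is cut, which in turn forces $\ell'=\ell$ and $f'=f$. Hence $a-a'$ vanishes on $\mathcal I$, and it takes equal values at the two ends of each edge of $H$ not on $P$. By (2) it is positive on $P\setminus\{c\}$, and therefore on all of $H\cap T_b^{-c}$.

**Step 2: Starting at $b$.** Modify $\mathbf X$ by deleting $T_b^{-c}\setminus\{b\}$ from $H$ and making $b$ the source, with age $a(c)+1$ and active time $1$. Conditions (C1) and (C2) hold, $N$ does not increase, and $bc$ carries no failure. Each other edge $bw$ now carries one failure. But $\mathbf X$ already had a failure on $bw$ if $w\notin H$, and in $T_w^{-b}$ if $w\in H$, by (O). So $F$ does not increase. If $u\ne b$, then $|H|$ strictly decreases, contradicting optimality. ∎

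The next two remarks explain the form of the statement. They are not used later.

**Remark 1 (ties).** An optimal path need not start at a center. On the $(g+1)$-regular tree with $g\ge2$, let $\mathcal I$ be a path of $2r+1$ nodes, with $r$ so large that $(1-q)^r\le qp(1-q)^g$. Its midpoint $c$ is the only center. Let $u\notin\mathcal I$ be a neighbor of $c$, and take an optimal path with source $c$ and duration $r$.

The edge $cu$ and the branch $T_u^{-c}$ together contribute $(1-q)^r$ to (1) if $u\notin H$. Otherwise they contribute at most $qp(1-q)^g$, by (O). Now let $u$ be the source instead, infecting only $c$ and recovering in the first slot, and keep all ages and active times outside $T_u^{-c}$. The contribution becomes exactly $qp(1-q)^g$, so the new path is also optimal.

Thus the strict inequality in [1, Lemma 2] can be an equality. Theorem 4 of [1] must be read as saying that the optimum is attained at a center, which is how [4] states it.

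**Remark 2 (leaves).** Attach one leaf $z$ to a node $c$ of the two-way infinite line, and let $\mathcal I$ consist of the other two neighbors of $c$. The only center is $c$. Every consistent path from $c$ contains a failure, so its probability is at most $1-q$. There is a consistent path from $z$ of duration $2$ and probability $q^3p^2$, which is larger when $q$ is close to $1$.

## IV. Performance Analysis

We now bound the distance from the estimator to the true source. We use one classical fact [8, Chapter I]: a Galton–Watson process with $\mathrm{Binomial}(g,q)$ offspring and $gq>1$ survives forever with some probability $\theta>0$.

**Theorem 3.** *Let $G$ be the infinite $(g+1)$-regular tree, with $gq>1$. For every $\epsilon>0$ there is a number $d_\epsilon$, depending only on $\epsilon,g,p,q$, such that for every observation time $t$,*
$$
\Pr\big(d(v^\dagger,v^*)\le d_\epsilon\ \big|\ \mathcal I_t\ne\emptyset\big)\ge1-\epsilon .
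$$
*Here $v^\dagger$ may be the source of any optimal sample path, or any Jordan infection center.*

*Proof.* Root the tree at $v^*$, and note that $g\ge2$. Let $w$ be a node that becomes infected at time $s$. Say that $w$ *passes at time* $t>s$ if $\mathcal I_t$ contains two descendants of $w$ at distance $t-s$ from $w$, reached through different children. Call $w$ a *fork* if it passes at every $t>s$.

**Step 1: A newly infected node may be a fork.** At time $s$, all descendants of $w$ are susceptible. Fix two children of $w$. Each is infected at time $s+1$ with probability $q$. The descendants that it then reaches at one hop per slot form a $\mathrm{Binomial}(g,q)$ Galton–Watson process, because every node makes its first attempts before it can recover. The two children use disjoint sets of trials. So, given the history up to time $s$, the node $w$ is a fork with probability at least
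$$
\beta=(q\theta)^2>0 .
$$

**Step 2: Either a fork appears or the spreading stops.** Test $v^*$ by watching it until the first time it does not pass. If that time comes, wait for the next slot in which some node becomes infected. Test that node in the same way, choosing by a fixed rule if there are several, and repeat.

Each test begins at a stopping time, by which all earlier tests have already failed. By Step 1 and the strong Markov property, the probability that $k$ tests are begun and all fail is at most $(1-\beta)^k$. So almost surely, either some test finds a fork $w$, or only finitely many nodes are ever infected.

Let $\sigma$ be the infection time of $w$ in the first case, and the time of the last infection in the second. Then $\sigma$ is almost surely finite, and its definition does not involve the observation time.

**Step 3: Every center is within $2\sigma$ of the source.** Take any $t$ with $\mathcal I_t\ne\emptyset$, and any Jordan infection center $c$ of $\mathcal I_t$. The infection moves at most one hop per slot, so
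$$
\tilde e(c)\le\tilde e(v^*)\le t .
$$

Suppose a fork $w$ was found and $t>\sigma$. The path from $c$ to at least one of the two descendants that make $w$ pass at time $t$ goes through $w$. Therefore
$$
d(c,w)+t-\sigma\le\tilde e(c)\le t .
$$
Thus $d(c,w)\le\sigma$. Since $d(w,v^*)\le\sigma$ as well, we get $d(c,v^*)\le2\sigma$.

In all other cases, every node of $\mathcal I_t$ was infected by time $\sigma$. Then $\tilde e(v^*)\le\sigma$, and $d(c,v^*)\le\tilde e(c)+\tilde e(v^*)\le2\sigma$.

**Step 4: Conditioning.** By Step 3 and Theorem 2(b), $d(v^\dagger,v^*)\le2\sigma+1$ whenever $\mathcal I_t\ne\emptyset$. If $v^*$ is a fork, then $\mathcal I_t$ is never empty, so $\Pr(\mathcal I_t\ne\emptyset)\ge\beta$ for all $t$. Choose $m$ with $\Pr(\sigma>m)\le\epsilon\beta$, and put $d_\epsilon=2m+1$. Then
$$
\Pr\big(d(v^\dagger,v^*)>d_\epsilon\ \big|\ \mathcal I_t\ne\emptyset\big)\le\frac{\Pr(\sigma>m)}{\beta}\le\epsilon .\qquad∎
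$$

The reverse infection algorithm of [1] returns a Jordan infection center, so Theorem 3 covers its output. Since Step 3 holds for all $t$ at once, the same proof applies when the observation time is random and depends on the process.

## V. Conclusion

We gave direct proofs of the two theorems of Zhu and Ying. A Jordan infection center is an optimal source because capping ages and active times at $r-d(c,\cdot)$ never makes a sample path less likely. On regular trees with $gq>1$, the center stays near the true source because an infection that keeps spreading almost surely produces a fork, and one fork confines the center at all later times.

## Appendix: Notation Table

| Symbol | Meaning |
|---|---|
| $q,\ p$ | infection and recovery probabilities |
| $v^*,\ v^\dagger$ | true source and estimator |
| $\mathcal I,\ \mathcal I_t$ | observed infected set; infected set at time $t$ |
| $\tilde e(v),\ r$ | infection eccentricity and its minimum |
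| $T_w^{-v}$ | component of $w$ after deleting the edge $vw$ |
| $H$ | nodes ever infected in a sample path |
| $a(v),\ \ell(v)$ | age and active time of $v$ |
| $f(e),\ F$ | failed infection attempts on $e$, and their total |
| $N$ | number of failed recovery trials |
| $\theta,\ \beta$ | survival probability; lower bound on the probability of a fork |

## References

[1] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample path based approach," arXiv:1206.5421, 2012. Statement numbers refer to the arXiv text.

[2] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 5163–5181, 2011.

[3] K. Zhu and L. Ying, "A robust information source estimator with sparse observations," arXiv:1309.4846, 2013.

[4] W. Luo, W. P. Tay and M. Leng, "On the universality of Jordan centers for estimating infection sources in tree networks," arXiv:1411.2370, 2014.

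[5] W. Luo, W. P. Tay and M. Leng, "How to identify an infection source with limited observations," arXiv:1309.4161, 2013.

[6] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, no. 4, pp. 999–1040, 1984.

[7] S. Pattathil, N. Karamchandani and D. Shah, "Persistence of the Jordan center in random growing trees," arXiv:1712.08712, 2017.

[8] K. B. Athreya and P. E. Ney, *Branching Processes*. Springer, 1972.
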